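# Optimal and certified estimation of the output density of trained neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A noisy input turns the prediction of a trained network into a random variable, best described by its probability density function (PDF). We determine how many calls to the network it takes to estimate this PDF. We replace the deterministic splitting used in Gaussian mixture propagation by a random multilevel splitting, which moves the linearization error from the bias to the variance. For ReLU networks with fixed depth, bounded weight norms and non-degenerate gradient, $N$ calls give the PDF of a scalar output with $L^1$ error $\tilde O(N^{-1/2})$, for all widths and every input dimension $d$. We prove that no black-box method has a better exponent. Estimators based on independent Monte Carlo (MC) samples are limited to $N^{-1/4-O(1/d)}$, even when given the inputs and gradients, and deterministic methods to $N^{-3/(2d)}$. We also find the optimal exponent for any number of outputs, and give a computable error bound that is valid for every ReLU network.

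## 1. Introduction

The uncertainty of a prediction comes from the weights, the training data and the input supplied at inference time. This paper deals with the last source. The network is fixed, its input is Gaussian, and we want the output PDF together with a bound on the error. The cost is the number of calls to the network.

Monchot et al. (2023) address this problem with WGMprop, which splits the input into Gaussian components until a Wasserstein criterion declares the network nearly linear on each. Their experiments show accurate PDFs at a fraction of the cost of MC. Their Corollary 3.5, however, only bounds the limiting Wasserstein error by a positive constant, and closeness in Wasserstein distance does not imply closeness of densities. This leaves three questions. Can Gaussian mixture propagation provably beat MC for the PDF? Can it avoid the curse of the input dimension? Can the error on the PDF be certified?

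We answer all three positively. We keep the ingredients of WGMprop: linearized Gaussian components, splitting, and the mean squared Taylor remainder. At each scale we draw only one child of a component, at random, and record the difference between its predicted and its recomputed image. These differences telescope in expectation, and the Taylor remainder controls their variance. A scalar PDF then costs $\tilde O(\epsilon^{-2})$ calls, the order that MC needs for the mean alone. Section 3 gives the method and its guarantees. Section 4 shows that the method is optimal, and that both randomness and dependence between the calls are necessary.

## 2. Related Work: output distributions of neural networks

**Deterministic propagation.** Moment methods represent the output by one Gaussian (Gast & Roth, 2018; Kuang & Lin, 2026). Wu et al. (2026) beat sampling for the mean of wide networks with random weights. Gaussian mixtures (Sorenson & Alspach, 1971) were applied to trained networks by Zhang & Shin (2021) and Monchot et al. (2023). Convergent guaranteed bounds exist for the Wasserstein distance (Figueiredo et al., 2025) and for the distribution function (Kofnov et al., 2025). They rely on partitioning the input space and do not bound the error on the density.

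**Density estimation by simulation.** The closest work is that of L'Ecuyer et al. (2022). They obtain the rate $N^{-1/2}$ by conditional MC, provided a conditional density can be computed and has a square-integrable bound. For a ReLU network, the natural conditioning on a line requires finding the linear pieces along that line, whose number grows with the width. Malliavin weights (Kohatsu-Higa & Yasuda, 2009) need second derivatives, which are singular measures for ReLU networks. The estimator of Milstein et al. (2004) needs a diffusion model. To our knowledge, no earlier method attains the rate $N^{-1/2}$ for the PDF from values and gradients alone, uniformly in the width.

**Borrowed tools.** The telescoping sum is that of multilevel MC (Heinrich, 2001; Giles, 2008), applied to densities by Giles et al. (2015). Smoothing by a final linearized Gaussian step comes from stochastic differential equations (Fournier & Printems, 2010). The rotation of a Gaussian pair is the Maurey–Pisier argument (Pisier, 1986). Lemma A.3 is a quantitative form of the theorem of Bourdaud & Meyer (1991) that $u\mapsto|u|$ is bounded on $H^s$ for $s<3/2$. The lower bounds use Assouad's method (Tsybakov, 2009) and a sign-vector construction in the spirit of Vardi et al. (2022).

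## 3. Proposed Method (MGMprop)

Section 3.1 fixes the notation and Section 3.2 defines multilevel Gaussian mixture propagation (MGMprop). Its guarantees are stated in Section 3.3 and its implementation in Section 3.4.

### 3.1. Framework

We absorb the input mean and a square root of the input covariance $\Sigma$ into the first layer. Thus $X\sim\mathcal N(0,I_d)$, the map $f:\mathbb R^d\to\mathbb R^k$ is Lipschitz, and $Y=f(X)$ has law $P_Y$. A *call* at $x$ returns $f(x)$ and the Jacobian $J(x)$, which exists almost everywhere. With $\sigma_k$ the $k$-th singular value, set

$$\eta(\tau)=\mathbb P\big(\sigma_k(J(X))<\tau\big).$$

For a ReLU network with $D$ hidden layers, weight matrices $W_1,\dots,W_{D+1}$ and arbitrary biases, set

$$\Lambda=\|W_1\|_F\prod_{j=2}^{D+1}\|W_j\|_{\rm op}.$$

In the original coordinates, $\Lambda$ is at most $\sqrt{\operatorname{Tr}\Sigma}$ times the product of the spectral norms. The network is $\Lambda$-Lipschitz and $\|J\|_F\le\Lambda$.

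For a signed measure $\nu$, let $\|\nu\|_1$ be its total variation norm, which is the $L^1$ norm of its density when it has one. Let $\|\nu\|_W=\sup\int\phi\,d\nu$ over 1-Lipschitz $\phi$. For a difference of probability measures this is the Wasserstein distance $W_1$. The constants $C,c>0$ are absolute unless stated otherwise, and $\tilde O$ hides powers of logarithms.

### 3.2. Random multilevel splitting

Let $\xi$ be an independent copy of $X$. Every point

$$X_t=X\cos t+\xi\sin t$$

has the law of $X$. Put $t_l=2^{-l/2}$ and $S(x)=J(x)J(x)^T$. Define the possibly degenerate Gaussian components $G_0=\mathcal N(f(X),S(X))$ and, for $l\ge1$,

$$\bar G_l=\mathcal N\big(f(X)+t_lJ(X)\xi,\ t_l^2S(X)\big),\qquad G_l=\mathcal N\big(f(X_{t_l}),\ t_l^2S(X_{t_l})\big).\tag{1}$$

Averaging $\bar G_l$ over $\xi$ gives exactly $\mathcal N(f(X),t_{l-1}^2S(X))$. So $\bar G_l$ is a random child of that component, with half its covariance and no splitting error. The component $G_l$ recomputes this child with a new call.

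One replicate with $L$ levels is the signed mixture

$$T=G_0+\sum_{l=1}^L(G_l-\bar G_l).\tag{2}$$

The estimator $\hat P$ is the average of $n$ independent replicates. It uses $N=n(L+1)$ calls.

Let $P_t$ be the law of $f(X)+tJ(X)\xi$. Then $\mathbb EG_l=P_{t_l}$ and $\mathbb E\bar G_l=P_{t_{l-1}}$, so

$$\mathbb E\hat P=P_{t_L}.\tag{3}$$

Only the finest scale contributes to the bias, and this scale decreases exponentially with $L$.

### 3.3. The linearization error as a variance criterion

#### 3.3.1. Upper bound for Lipschitz maps

Our criterion is

$$\mathcal E(t)=\Big(\mathbb E\,\big|f(X_t)-f(X)-tJ(X)\xi\big|^2\Big)^{1/2}.$$

It is the counterpart, for a random component of width $t$, of the Taylor term in Proposition 3.3 of Monchot et al. (2023).

**Theorem 3.1.** *Let $f$ be $\lambda$-Lipschitz, $0<\tau\le\lambda$ and $n\ge3$. Put $e_0=1$, $e_l=\mathcal E(t_l)/(\tau t_l)$ for $l\ge1$, and $t_*=4(\lambda/\tau)\sqrt{\log n}\;n^{-1/k}$. Then*

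$$\mathbb E\|\hat P-P_Y\|_1\le C\Big[\sum_{l=0}^Le_l\min\big\{1,(t_*/t_l)^{k/2}\big\}+\sum_{l>L}e_l+(L+1)\Big(\eta(\tau)+\frac kn\Big)\Big].$$

The proof is in Appendix A.1.

The three terms are the sampling error, the bias, and the mass with a degenerate Jacobian or far in the tails. A kernel estimator of bandwidth $t_l\tau$ has a sampling error bound of order $(t_*/t_l)^{k/2}$. The coupling multiplies this by the relative non-linearity $e_l$.

If $\eta(\tau)=0$ and $\mathcal E(t)=O(t^{1+\alpha})$ with $0<\alpha\le1$, the choice $L=\lceil2\log_2n\rceil$ gives error $\tilde O(N^{-\min\{1/2,\alpha/k\}})$. The algorithm uses none of $\alpha$, $\lambda$ and $\tau$.

#### 3.3.2. Theoretical guarantees for ReLU networks

The Bourdaud–Meyer inequality, applied along the circle $t\mapsto X_t$, bounds the criterion without counting neurons.

**Proposition 3.2.** *For every ReLU network, $0<\beta\le1/2$ and $0<t\le1$,*

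$$\mathcal E(t)\le2\Lambda\,(6/\beta)^D\,t^{(3-\beta)/2}.$$

The proof is in Appendix A.2. Together with Theorem 3.1, it gives our main upper bound.

**Theorem 3.3.** *Let $f$ be a ReLU network with $D$ hidden layers of any widths. Let $0<\tau\le\Lambda$, $\kappa=\Lambda/\tau$, $n\ge3$ and $L\ge2\log_2n$. Then*

$$\mathbb E\|\hat P-P_Y\|_1\le C\kappa^{3/2}(12\log n)^{D+5/4}\,n^{-1/(2k)}+CL\Big(\eta(\tau)+\frac kn\Big).\tag{4}$$

*If $\eta(\tau)=0$ and $L=\lceil2\log_2n\rceil$, then also*

$$\mathbb E\|\hat P-P_Y\|_W\le C_{k,\kappa,D}\,\Lambda\,(\log n)^{D+2}\,n^{-\min\{1/2,\,3/(2k)\}}.\tag{5}$$

The proof is in Appendix A.3.

The widths and the input dimension enter only through $\Lambda$ and $\eta$. In particular, the input covariance may have full rank, and no active subspace is needed.

#### 3.3.3. Error certificate

Independent samples cannot distinguish a smooth law from a very fine discrete one, so without assumptions they cannot certify a density (see Donoho, 1988). MGMprop can, because the known architecture bounds the bias in (3), and making this bias negligible takes only logarithmically many levels.

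**Theorem 3.4.** *Let $f$ be any ReLU network with hidden widths $m_1,\dots,m_D$. Put $\Pi=\prod_j(2m_j+1)$ and $L=\lceil2\log_2(n(\Pi+\sqrt d))\rceil$. Let $\hat P'$ be a second, independent run, let $0<\delta<1$, and set*

$$B=\|\hat P-\hat P'\|_1+(2L+1)\sqrt{\frac{2\log(1/\delta)}n}+\frac1n.\tag{6}$$

*Then $\|\hat P-P_Y\|_1\le B$ with probability at least $1-\delta$. Moreover, for each fixed $f$ and $\delta$, both $\mathbb E\|\hat P-P_Y\|_1$ and $\mathbb EB$ are $O(n^{-1/(2k)}\log^2n)$.*

The proof is in Appendix A.4.

The certificate needs neither a Lipschitz constant nor non-degeneracy. It therefore covers atoms and other singular output laws, which are the obstacle to Kullback–Leibler criteria identified by Monchot et al. (2023). It is also tight: the expectation of its first term is at most twice the expected error.

### 3.4. Practical implementation

A call costs one forward pass and $k$ backward passes. Every component lives in $\mathbb R^k$, and evaluating (6) requires no further calls.

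The estimate has total mass one but some negative weights. Normalizing its positive part gives a probability measure with at most twice the $L^1$ error. A final softmax or sigmoid can be applied to the estimate, since pushing forward by a map does not increase $\|\cdot\|_1$.

**Algorithm 1** MGMprop

**Input:** network $f$, replicates $n$, levels $L$, risk $\delta$
**Output:** mixture $\hat P$ and, optionally, error bound $B$

1. **Sampling:** draw independent $X,\xi\sim\mathcal N(0,I_d)$.
2. **Propagation:** call the network at $X,X_{t_1},\dots,X_{t_L}$.
3. **Splitting:** form the components (1) and the replicate (2).
4. **Output estimation:** average $n$ independent replicates.
5. **Certification:** with $L$ as in Theorem 3.4, repeat steps 1–4 and compute (6).

## 4. Optimality and comparison with other methods

We now allow algorithms unlimited computation and adaptive calls. At a point where $f$ is not differentiable, a call may return anything determined by $f$ on arbitrarily small neighborhoods of that point.

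**Theorem 4.1.** *Let $d\ge k$. There are constants $D_d,\Lambda_d,c_d>0$ such that the following holds for all large $N$. Consider the ReLU networks $\mathbb R^d\to\mathbb R^k$ with $D\le D_d$, $\Lambda\le\Lambda_d$ and $\eta(1/2)=0$. Over this class, the worst-case value of $\mathbb E\|\hat P-P_Y\|_1$ is at least*

*(a) $c_dN^{-1/(2k)}$ for every randomized algorithm making $N$ calls;*

*(b) $c_dN^{-(1+3/d)/(2k+2)}$, if $d>3k$, for every estimator based on $N$ independent copies of $(X,f(X),J(X))$;*

*(c) $c_dN^{-3/(2d)}$ for every deterministic algorithm making $N$ calls.*

*For the norm $\|\cdot\|_W$, (a) and (b) hold with the exponents multiplied by three, and (c) holds unchanged.*

The proof is in Appendix A.5.

*Table 1.* Calls needed for error $\epsilon$, up to logarithmic factors. The second row gives the limiting exponents as $d\to\infty$.

| Method | Scalar PDF | Joint PDF | $W_1$, $k\ge3$ |
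|---|---|---|---|
| Deterministic (lower bound) | $\epsilon^{-2d/3}$ | $\epsilon^{-2d/3}$ | $\epsilon^{-2d/3}$ |
| Independent samples (lower bound) | $\epsilon^{-4}$ | $\epsilon^{-2k-2}$ | $\epsilon^{-(2k+2)/3}$ |
| Any algorithm (lower bound) | $\epsilon^{-2}$ | $\epsilon^{-2k}$ | $\epsilon^{-2k/3}$ |
| **MGMprop (upper bound)** | $\epsilon^{-2}$ | $\epsilon^{-2k}$ | $\epsilon^{-2k/3}$ |

Part (a) shows that MGMprop has the optimal exponent in each column. Part (b) covers histograms, kernel estimators, and surrogate models fitted to an MC sample with its gradients. For a scalar PDF in high dimension, the gain over all of them is nearly quadratic. Part (c) covers every deterministic splitting rule driven by values and Jacobians, whatever its directions, library and stopping criterion.

## 5. Limitations

This work is theoretical and reports no experiments. The exponents are sharp, but the constants and logarithmic factors are not optimized, and the power of the logarithm grows with the depth. Products of spectral norms can be very large for trained networks. Theorem 3.1, whose criterion can be estimated by sampling, may then be more informative than (4).

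The uniform bound needs a Jacobian that is non-degenerate on most of the mass. Without this, the constant in the rate of Theorem 3.4 depends on the network. The lower bounds concern black-box methods and use networks whose width grows with $N$.

## 6. Conclusion

We determined, up to logarithmic factors, the number of calls needed to estimate the output PDF of ReLU networks with fixed depth, bounded norms and non-degenerate Jacobian. The optimum is reached by a Gaussian mixture method that samples its splits. It is polynomially faster in high dimension than every estimator based on independent samples, its exponent does not depend on the input dimension, and it certifies its own error. A natural next step is to allocate replicates across levels using the measured criterion.

## A. Mathematical proofs

Write $\dot X_t=-X\sin t+\xi\cos t$ and $F(t)=f(X_t)$. The process $(X_t,\dot X_t)$ is stationary. The derivative $F'(t)=J(X_t)\dot X_t$ exists in mean square, and pathwise for almost every $t$. Put $\rho(t)^2=\mathbb E|F'(t)-F'(0)|^2$. We use Gaussian concentration and the Poincaré, Hoeffding and Efron–Stein inequalities in their standard forms (Boucheron et al., 2013).

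### A.1. Upper bound for Lipschitz maps

**Lemma A.1.** *For $0<t\le1$, $\ \mathbb E\|J(X_t)-J(X)\|_F^2\le4\,\mathcal E(t)^2/t^2$.*

*Proof.* The substitution $(X,\xi)\mapsto(X_t,-\dot X_t)$ preserves the law and exchanges $X$ and $X_t$. Hence $F(t)-F(0)-tF'(0)$ and $F(0)-F(t)+tF'(t)$ have the same law. Adding them gives $t\rho(t)\le2\mathcal E(t)$.

Let $w_p$ be the squared norm of the Hermite component of $f$ of degree $p$. Then $\mathbb E\,F(0)\cdot F(t)=\sum_pw_p\cos^pt$. Differentiating twice,

$$\begin{aligned}\mathbb E\,F'(0)\cdot F'(t)&=\sum_{p\ge1}w_p\big[p\cos^pt-p(p-1)\cos^{p-2}t\,\sin^2t\big]\\&\le\sum_{p\ge1}pw_p\cos^{p-1}t=\mathbb E\langle J(X),J(X_t)\rangle.\end{aligned}$$

Since $\mathbb E|F'(0)|^2=\mathbb E\|J(X)\|_F^2$, expanding the squares gives $\mathbb E\|J(X_t)-J(X)\|_F^2\le\rho(t)^2$. □

Define the cutoff $\chi(J)=\min\{1,(2\sigma_k(J)/\tau-1)_+\}$, which is $(2/\tau)$-Lipschitz. To the Gaussian $\mathcal N(m,t^2JJ^T)$ with density $g$, associate $u=\chi(J)\sqrt g$. Set $u=0$ when $\chi(J)=0$.

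**Lemma A.2.** *We have $\|u\|_2\le1$ and $\|u\|_\infty\le(t\tau)^{-k/2}$. If $u'$ is associated with $(m',J')$ and the same $t$, then*

$$\|u-u'\|_2\le\frac{2|m-m'|}{t\tau}+\frac{8\|J-J'\|_F}{\tau}.$$

*Proof.* The first two bounds follow from $\chi\le1$ and from $\sigma_k(J)\ge\tau/2$ whenever $u\ne0$. The third is trivial if $\|J-J'\|_F>\tau/4$ or if both cutoffs vanish.

Otherwise, interpolate $(m_s,J_s)$ linearly. Then $\sigma_k(J_s)\ge\tau/4$ throughout. With $S_s=t^2J_sJ_s^T$, the Gaussian Fisher information formula gives

$$4\|\partial_s\sqrt{g_s}\|_2^2=\dot m^TS_s^{-1}\dot m+\tfrac12\|S_s^{-1/2}\dot S_sS_s^{-1/2}\|_F^2\le\frac{16|\dot m|^2}{t^2\tau^2}+\frac{32\|\dot J\|_F^2}{\tau^2}.$$

Integrate $\|\partial_s\sqrt{g_s}\|_2$ over $s$ and add $|\chi(J)-\chi(J')|$. □

*Proof of Theorem 3.1.* Let $u_l,\bar u_l$ be associated with $G_l,\bar G_l$, and set $\bar u_0=0$. Put $H_l=\|u_l-\bar u_l\|_2$ and $\Delta_l=u_l^2-\bar u_l^2$. The two lemmas give

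$$(\mathbb EH_l^2)^{1/2}\le18e_l,\qquad\|\Delta_l\|_1\le2H_l,\qquad\|\Delta_l\|_2\le2H_l(t_l\tau)^{-k/2}.\tag{7}$$

Replacing each Gaussian in $\hat P$ by the corresponding $u^2$ changes $\hat P$ by at most $(2L+1)\eta(\tau)$ in expected norm. We bound the bias and fluctuations of this modified estimator.

*Bias.* Let $p_l=\mathbb Eu_l^2$. The cutoff in $\bar u_l$ depends only on $X$, so $\mathbb E\bar u_l^2=p_{l-1}$ for $l\ge1$. The modified estimator thus has mean $p_L$. As $l\to\infty$, $p_l$ converges weakly to $\mathbb E[\chi(J(X))^2\delta_{f(X)}]$, which is within $\eta(\tau)$ of $P_Y$. By (7) and lower semicontinuity of the norm,

$$\|p_L-P_Y\|_1\le\eta(\tau)+36\sum_{l>L}e_l.$$

*Fluctuations.* Let $M_l$ be the centered average of the $n$ copies of $\Delta_l$. By (7), $\mathbb E\|M_l\|_1\le72e_l$.

For a second bound, let $K$ be the cube of side $4\lambda\sqrt{\log n}$ centered at $\mathbb EY$. Cauchy–Schwarz and independence give

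$$\mathbb E\int_K|M_l|\le\Big(\frac{|K|}n\,\mathbb E\|\Delta_l\|_2^2\Big)^{1/2}\le36e_l\,(t_*/t_l)^{k/2}.$$

For $t\le1$, each coordinate of $f(X)+tJ(X)\xi-\mathbb EY$ is sub-Gaussian with variance proxy $2\lambda^2$. This follows by integrating over $\xi$ and then applying Gaussian concentration to $f(X)$. Hence $P_t(K^c)\le2k/n$. Since $p_l\le P_{t_l}$ as measures, $\mathbb E\int_{K^c}|M_l|\le8k/n$.

Take the better of the two bounds at each level and sum over $l\le L$. □

### A.2. The criterion for ReLU networks

For a $2\pi$-periodic, possibly vector-valued function $g$, define

$$[g]^2=\int_0^{2\pi}\!\int_{\mathbb R}|g(x)-g(y)|^2|x-y|^{\beta-2}\,dy\,dx.$$

**Lemma A.3.** *If $u$ is real, Lipschitz and $2\pi$-periodic, then $[(u_+)']\le(6/\beta)[u']$.*

*Proof.* Put $g=u'$, so that $(u_+)'=g\mathbf 1_{u>0}$ almost everywhere. We may assume that $u$ vanishes somewhere. Let $I=(a,b)$ range over the components of $\{u>0\}$ modulo $2\pi$. Each satisfies $\int_Ig=0$. Separating the pairs $(x,y)$ with exactly one point in $\{u>0\}$ gives

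$$[(u_+)']^2\le[g]^2+4\sum_I\int_Ig(x)^2\big((x-a)^{\beta-1}+(b-x)^{\beta-1}\big)\,dx.\tag{8}$$

Translate so that $a=0$. Let $\|\cdot\|_*$ be the norm of $L^2(I,x^{\beta-1}dx)$, and let $[g]_I^2$ be the double integral over $I\times I$. Put $m(x)=x^{-1}\int_0^xg$ and $v=g-m$ on $I$, with $v=0$ beyond $b$. Jensen's inequality gives $\|v\|_*^2\le[g]_I^2/2$.

Since $m'=v/x$ and $m(b)=0$, we have $m(x)=-\int_1^\infty v(sx)\,ds/s$. Also $\|v(s\,\cdot)\|_*=s^{-\beta/2}\|v\|_*$, so Minkowski's inequality gives $\|m\|_*\le(2/\beta)\|v\|_*$. Therefore $\|g\|_*^2\le\frac{25}{8\beta^2}[g]_I^2$.

The same bound holds at the right endpoint. As $\sum_I[g]_I^2\le[g]^2$, the right side of (8) is at most $(1+25/\beta^2)[g]^2$. □

*Proof of Proposition 3.2.* Follow the curve $t\mapsto X_t$ through the network. An affine layer multiplies the seminorm of its derivative by at most $\|W_j\|_{\rm op}$. Since $[\cdot]^2$ is a sum over coordinates, a ReLU layer multiplies it by at most $6/\beta$. At the first layer, $\mathbb E|W_1(\dot X_s-\dot X_0)|^2\le\|W_1\|_F^2\min\{s^2,4\}$. Taking expectations and using stationarity,

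$$\int_0^\infty\rho(s)^2s^{\beta-2}ds\le\Lambda^2(6/\beta)^{2D}\int_0^\infty\min\{s^2,4\}s^{\beta-2}ds\le9\Lambda^2(6/\beta)^{2D}.$$

Finally, $\mathcal E(t)\le\int_0^t\rho(s)\,ds$. Cauchy–Schwarz bounds this by $3\Lambda(6/\beta)^D\big(t^{3-\beta}/(3-\beta)\big)^{1/2}$. □

### A.3. Rates for ReLU networks

*Proof of Theorem 3.3.* Take $\lambda=\Lambda$ and $\beta=1/(2\log n)$, and put $A=(12\log n)^D$.

*Proof of (4).* Proposition 3.2 gives $e_l\le2\kappa At_l^{(1-\beta)/2}$, and this also holds for $l=0$. For the $O(\log n)$ levels with $t_l\ge1/n$, we have $t_l^{-\beta/2}\le C$. Using $\min\{1,x^{k/2}\}\le x^{1/2}$, each of them contributes at most $C\kappa At_*^{1/2}$ in Theorem 3.1. The remaining levels include all $l>L$. They form a geometric series with sum at most $C\kappa An^{-1/2}$. Substituting $t_*$ gives (4).

*Proof of (5).* Constants may now depend on $k$ and $\kappa$. The bias satisfies $\|P_{t_L}-P_Y\|_W\le t_L\Lambda\le\Lambda/n$.

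Fix $l\ge1$. Let $g_s$ be the Gaussian density whose mean $m_s$ and covariance $S_s$ interpolate linearly from $\bar G_l$ to $G_l$. Then $t_l^2\tau^2I\preceq S_s\preceq\Lambda^2I$, and $G_l-\bar G_l=-\operatorname{div}\Phi$, where

$$\Phi=\int_0^1b_sg_s\,ds,\qquad b_s(y)=\dot m+\tfrac12\dot SS_s^{-1}(y-m_s).$$

We have

$$\int|b_s|^2g_s\le v^2:=|\dot m|^2+\kappa^2t_l^2\|J(X_{t_l})-J(X)\|_F^2,$$

and $\mathbb Ev^2\le5\kappa^2\mathcal E(t_l)^2$ by Lemma A.1. It follows that $\|\Phi\|_1\le v$ and $\|\Phi\|_2\le v(t_l\tau)^{-k/2}$.

The coordinates of the mixture $\mathbb Eg_s$ are sub-Gaussian about $\mathbb EY$ with proxy $3\Lambda^2$. Outside the cube $K$ with its side doubled, this mixture has mass at most $2k/n$. By Cauchy–Schwarz, the expected integral of $|\Phi|$ there is at most $C\mathcal E(t_l)/\sqrt n$.

Since $\|\operatorname{div}\Phi\|_W\le\|\Phi\|_1$, we can apply the fluctuation argument of Appendix A.1 to $\Phi$. With $q=\min\{k,3\}$, level $l$ contributes at most

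$$C\mathcal E(t_l)\min\{1,(t_*/t_l)^{k/2}\}\le C\Lambda A\,t_*^{q/2}.$$

At level 0, Jensen's inequality lets us replace $\mathbb EG_0$ by an independent copy of $G_0$. The same argument then applies, with $\mathbb Ev^2\le C\Lambda^2$ by the Poincaré inequality. Summing the $L+1$ levels gives (5). □

### A.4. The certificate

*Proof of Theorem 3.4.* Cut the circle $t\mapsto X_t$ at one point. On an arc where the activation pattern of the preceding layers is constant, a pre-activation has the form $a+b\cos t+c\sin t$. It vanishes identically or at most twice. By induction, the circle splits into at most $\Pi$ open arcs of constant pattern. Stationarity gives

$$\mathbb P(X\text{ and }X_\theta\text{ have different patterns})\le\theta\,\Pi/(2\pi).\tag{9}$$

Take $t=t_L$ and $\theta=\arcsin t\le\pi t/2$. When the patterns agree, almost surely

$$f(X_\theta)=f(X)+J(X)\big((\cos\theta-1)X+t\xi\big).$$

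Given $X$, the laws of $(\cos\theta-1)X+t\xi$ and $t\xi$ differ in $\|\cdot\|_1$ by at most $(1-\cos\theta)|X|/t\le t|X|$. Hence

$$\|P_{t_L}-P_Y\|_1\le t_L(\Pi/2+\sqrt d)\le1/n.$$

Condition on $\hat P$ and choose $|\phi|\le1$ with $\int\phi\,d(\hat P-P_{t_L})=\|\hat P-P_{t_L}\|_1$. Then

$$\|\hat P-P_{t_L}\|_1\le\|\hat P-\hat P'\|_1+\int\phi\,d(\hat P'-P_{t_L}).$$

By (3), the last term is the centered average of $n$ independent variables bounded by $2L+1$ in absolute value. Hoeffding's inequality proves the first claim.

For the rate, constants may depend on $f$. The ranges of the affine pieces of $f$ are finitely many affine subspaces. Let $\nu$ be the sum of their Lebesgue measures, using a unit mass for a point. Then $G_l$ and $\bar G_l$ have $\nu$-densities at most $Ct_l^{-k}$, and $\nu(K)\le C(\log n)^{k/2}$.

Define $H_l$ from the square roots of these densities, without a cutoff. When the patterns at $X$ and $X_{t_l}$ agree, $G_l$ and $\bar G_l$ are the images of $\mathcal N(X_{t_l},t_l^2I)$ and $\mathcal N(X+t_l\xi,t_l^2I)$ under one affine map. In that case

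$$H_l^2\le|X_{t_l}-X-t_l\xi|^2/(4t_l^2),$$

and the right side has mean at most $dt_l^2$. Otherwise $H_l^2\le2$. By (9), $\mathbb EH_l^2\le Ct_l$.

The fluctuation argument of Appendix A.1, now in $L^2(\nu)$, bounds each level by $C(\log n)^{1/4}n^{-1/(2k)}$. There are $O(\log n)$ levels. The bound on $\mathbb EB$ follows from the triangle inequality. □

### A.5. Lower bounds

Constants in this subsection may depend on $d$. Call a family of maps *tame* if it is realized by ReLU networks whose depth and product of operator norms are bounded in terms of $d$. For maps on $\mathbb R^d$ this also bounds $\Lambda$.

Compositions, concatenations and sums of boundedly many tame maps are tame. For the last two operations, equalize the depths using $x=x_+-(-x)_+$, move the norms into the first layer by homogeneity, and use block-diagonal matrices.

Let $\varphi$ and $\tilde\varphi$ be continuous, zero outside $[0,1]$ and affine on each third of $[0,1]$. On the middle third, let $\varphi(u)=1$ and $\tilde\varphi(u)=u$. Put $\varphi_*(u)=\varphi(3u-1)$, which is supported on the middle third.

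**Lemma A.4.** *Let $\varphi_i\in\{\varphi,\tilde\varphi,\varphi_*\}$ and $h\le h_i\le1$ for $i\le d$. Let $\mathcal J_i$ be a set of at most $5/h_i$ real numbers at mutual distances at least 1. For any coefficients $|a_j|\le1$, the following map is tame:*

$$x\mapsto h^{3/2}\sum_{j\in\prod_i\mathcal J_i}a_j\min_{i\le d}\varphi_i(x_i/h_i-j_i).$$

*Proof.* Call a vector *one-hot* if it is non-negative with at most one non-zero entry. The vector $(h^{3/2}\varphi_i(x_i/h_i-j))_{j\in\mathcal J_i}$ is one-hot. It is computed by one hidden layer of neurons $(x_i-b)_+$, four per entry. The two matrices have norms at most $Ch_i^{-1/2}$ and $Ch^{3/2}/h_i$, whose product is bounded.

Let $u,v$ be one-hot and let $\varepsilon,\varepsilon'$ be independent uniform sign vectors. Checking the signs at the two active entries gives

$$\min(u_a,v_b)=2\,\mathbb E\big[\varepsilon_a\varepsilon'_b(\varepsilon\cdot u+\varepsilon'\cdot v)_+\big].$$

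Use one neuron for each of the $M$ sign choices, and put a factor $M^{-1/2}$ in each matrix. The first matrix is an isometry, and the second has orthogonal rows of norm 2. The array of minima is again one-hot.

After $d-1$ such steps we have the one-hot array $w$ of all the minima in the statement. Finally,

$$\sum_ja_jw_j=2\,\mathbb E\Big(\sum_j\varepsilon_j(a_j)_+w_j\Big)_+-2\,\mathbb E\Big(\sum_j\varepsilon_j(-a_j)_+w_j\Big)_+,$$

which is one more layer with bounded norms. □

*Proof of Theorem 4.1.* Parts (a) and (b) share a construction. Let $1/h$ be a large integer. For $j\in\{0,\dots,1/h-1\}^k$, define

$$\psi_j(x)=h^{3/2}\min\Big\{\varphi_*(x_1/h-j_1),\ \min_{2\le i\le k}\varphi(x_i/h-j_i),\ \min_{i>k}\varphi(x_i)\Big\},$$

$$\phi_j(y)=\tilde\varphi(y_1/h-j_1)\prod_{i=2}^k\varphi(y_i/h-j_i).$$

Let $s=\sum_j\zeta_j\psi_j$ with independent uniform signs $\zeta_j$. Let $g$ be a random tame function, independent of $\zeta$, with $|g|$ and $|\nabla g|$ uniformly small. We call $g$ the *mask*. Put

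$$Z(x)=(x_1+g(x),x_2,\dots,x_d),\qquad f=(Z_1+s(Z),Z_2,\dots,Z_k).$$

This family is tame. Since $|\nabla s|\le9\sqrt h$, it has $\eta(1/2)=0$ for small $h$.

The map $u\mapsto u+s(u,x_2,\dots,x_d)$ is increasing and moves points only within the middle thirds of the mesh intervals. There $\phi_j$ is affine in its first argument. Therefore

$$\int\phi_j\,dP_Y=\pi_j+\zeta_j\Gamma_j,$$

where

$$\pi_j=\mathbb E_X\,\phi_j(Z_1,\dots,Z_k),\qquad\Gamma_j=h^{-1}\,\mathbb E_X\Big[\psi_j(Z)\prod_{i=2}^k\varphi(Z_i/h-j_i)\Big].$$

The density of $Z(X)$ is bounded below on $[0,1]^d$, so $\Gamma_j\ge ch^{k+1/2}$.

Given an estimate $\hat P$, guess $\zeta_j$ by the sign of $\int\phi_j\,d\hat P-\mathbb E\pi_j$. Suppose that

(i) every guessing rule gets at least a quarter of the signs wrong on average;

(ii) $\mathbb E|\pi_j-\mathbb E\pi_j|=o(h^{k+1/2})$ uniformly in $j$.

A wrong guess implies $|\int\phi_j\,d(\hat P-P_Y)|\ge\Gamma_j-|\pi_j-\mathbb E\pi_j|$. Summing over the $h^{-k}$ cells gives

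$$\mathbb E\sum_j\Big|\int\phi_j\,d(\hat P-P_Y)\Big|\ge ch^{1/2}.$$

Every sum $\sum_j\pm\phi_j$ is bounded by 1 and is $(C/h)$-Lipschitz. Hence

$$\mathbb E\|\hat P-P_Y\|_1\ge ch^{1/2},\qquad\mathbb E\|\hat P-P_Y\|_W\ge ch^{3/2}.\tag{10}$$

The worst case over networks is at least this average.

**Part (a).** Take $g=0$, so that (ii) is trivial. Choose $h\asymp N^{-1/k}$ with $h^{-k}\ge2^{k+1}N$. A call depends on at most $2^k$ signs, which we reveal to the algorithm. At least half the signs remain unrevealed, and they are uniform given the answers. This proves (i), and (10) gives (a).

**Part (b).** The mask will hide the small slope of $s$ from isolated calls. Put

$$r=N^{-3/d},\qquad1/h=\lceil C_1(N/r)^{1/(k+1)}\rceil,$$

with $C_1$ a large constant. Since $d>3k$, we have $h\le r$ and $r^{d/2}=N^{-3/2}=o(h^{k+1/2})$.

Let $\gamma_0(v)=\min_i\varphi(v_i)$. For $1\le p\le d$, define $\gamma_p$ in the same way, with $\tilde\varphi$ in coordinate $p$. On $[1/3,2/3]^d$ we have $\gamma_0=1$ and $\gamma_p(v)=v_p$. Set

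$$g(x)=r^{3/2}\sum_z\sum_{p=0}^dA_{z,p}\,\gamma_p(x/r-z),\qquad z\in(\tfrac13\mathbb Z)^d\cap[-2/r,2/r]^d,$$

where the $A_{z,p}$ are independent with density $\cos^2(\pi a/2)$ on $[-1,1]$. This is a sum of $(d+1)3^d$ maps from Lemma A.4. It satisfies $|g|\le Cr^{3/2}$ and $|\nabla g|\le C\sqrt r$.

Each of the $O(r^{-d})$ coefficients affects $\pi_j$ by at most $r^d$. The Efron–Stein inequality gives $\operatorname{Var}\pi_j\le Cr^d$, which proves (ii).

For (i), fix $j$ and all signs other than $\zeta_j$, and consider one generic input $x$. If $x\notin[-1,2]^d$, the answer does not depend on $\zeta$. Otherwise, choose $z$ with $x/r-z\in[1/3,2/3]^d$ and condition on all coefficients except $A_{z,\cdot}$. The rescaled vector

$$\Big(\frac{Z_1(x)-x_1}{r^{3/2}},\ \frac{\nabla Z_1(x)-(1,0,\dots,0)}{r^{1/2}}\Big)$$

is a bounded shift of the image of $A_{z,\cdot}$ under a unit triangular matrix with bounded entries. Its density $q$ is thus supported in a fixed box, and $\sqrt q$ is bounded and $C$-Lipschitz.

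The informative part of the answer is $(f_1,\nabla f_1)(x)=\Psi(Z_1(x),\nabla Z_1(x))$, where

$$\Psi(u,v)=\big(u+s,\ (1+\partial_1s)v+(0,\partial_2s,\dots,\partial_ds)\big)$$

and $s$ is evaluated at $(u,x_2,\dots,x_d)$. Up to null sets, $\Psi$ is a piecewise affine bijection with determinant $(1+\partial_1s)^{d+1}=1+O(\sqrt h)$. In the rescaled variables it moves bounded points by $O(\sqrt{h/r})$. The densities $q_\pm$ of the rescaled answer under $\zeta_j=\pm1$ are therefore supported in a fixed box, and

$$|\sqrt{q_\pm}-\sqrt q|\le C\sqrt{h/r}.$$

Put $I=[j_1h,(j_1+1)h]$. The map $\Psi$ preserves the slab $\{u\in I\}$. It depends on $\zeta_j$ only on this slab, and only when $(x_2,\dots,x_k)$ lies in the mesh cell indexed by $(j_2,\dots,j_k)$. In that case,

$$\int(\sqrt{q_+}-\sqrt{q_-})^2\le C\,\frac hr\;r^{-3/2}\,\big|I\cap[x_1-Cr^{3/2},\,x_1+Cr^{3/2}]\big|.$$

By convexity of the squared Hellinger distance, this bound survives removing the conditioning on the other coefficients. Its average over $x$ is at most $Ch^{k+1}/r$.

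With probability at least $1-CN^2r^d$, the $N$ inputs are more than $2r$ apart in the sup norm. The answers then involve disjoint sets of coefficients, so they are independent given the inputs and signs. Squared Hellinger distances are subadditive over independent observations. The total variation distance between the two laws of the data is thus at most

$$CN^2r^d+(CNh^{k+1}/r)^{1/2}\le1/2$$

for large $C_1$ and $N$. Every guess of $\zeta_j$ is therefore wrong with probability at least $1/4$. This proves (i), and (10) gives (b).

**Part (c).** Run the algorithm on $f^0(x)=(x_1,\dots,x_k)$. Divide $[0,1]^d$ into cubes of side $r\asymp N^{-1/d}$ with $r^{-d}\ge2^{d+1}N$. At least half of the closed cubes contain no queried point. Obtain $f^1$ by adding $r^{3/2}\gamma_0(x/r-z)$ to the first output on each such cube $r(z+[0,1]^d)$.

Both maps belong to the class for large $N$, and they produce the same answers. The first output of $f^1$ stays in $[0,1]$ whenever $x_1\in[0,1]$. Hence the bounded 1-Lipschitz function $\min\{1,(y_1)_+\}$ has expectations differing by at least $cr^{3/2}$ under the two output laws. The common estimate has error at least $cr^{3/2}/2$, in both norms, for one of the two maps. □
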